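\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{defin}{Definition}
\newtheorem{lem}[defin]{Lemma}
\newtheorem{thm}[defin]{Theorem}
\newtheorem{coro}[defin]{Corollary}
\newtheorem{prop}[defin]{Proposition}
\newtheorem*{thmrep}{Theorem~\ref{thm_main}}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
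\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Pa}{\mathrm{Pa}^{*}}
\newcommand{\Ch}{\mathrm{Ch}^{*}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\IPS}{\mathrm{IPS}}
\newcommand{\IFS}{\mathrm{IFS}}
\newcommand{\name}{\mathrm{name}}
\newcommand{\Find}{\textnormal{\textsc{FindConduits}}}
\newcommand{\Sweep}{\textnormal{\textsc{SweepConduits}}}

\newcommand{\mainstatement}{%
Let $\cG=(\bV\cup\bU,\bE)$ be a causal graph with $\nu$ observed vertices, $n$ vertices in total and $m\geq 1$ edges, let $\bR\subseteq\bV$, and let $\lambda\geq 1$. Then $\Sweep(\cG,\bR,\lambda)$ outputs each conduit $\bT\subseteq\bR$ with $|\bT|\geq\lambda$ exactly once, and outputs nothing else. It is deterministic, uses $O(\nu^3n)$ words of memory, and runs in time
\[
O(\nu^2nm+S)\subseteq O(n^3m+S),
\]
where $S$ is the sum of the sizes of the conduits that it outputs.}

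\title{Worst-Case Optimal Detection of Conduits in Causal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conduits are clusters of variables that can be merged without creating cycles or new directed connections in a causal graph. The known algorithm for listing them takes $O(n^5m)$ time in a graph with $n$ vertices and $m$ edges. We give a deterministic, sound and complete algorithm that takes $O(\nu^2nm+S)$ time, where $\nu\leq n$ is the number of observed vertices and $S$ is the size of the output. In particular, all conduits can be counted in $O(n^3m)$ time and written out in $O(n^5)$ time. We also show that, for $\nu\leq n\leq\nu^2$, the largest possible number of conduits is $\Theta(\nu^3n)$ and their largest possible total size is $\Theta(\nu^4n)$. The running time matches the latter bound, so the algorithm is worst-case optimal throughout this range, without any complexity assumption.
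\end{abstract}

\section{Introduction}\label{sec_intro}

A causal graph with many variables is often easier to use after groups of related variables have been merged into single vertices. The groups must be chosen with care, since merging can create cycles, add directed connections, or make an identifiable causal effect nonidentifiable. An analyst therefore needs a list of the groups that are worth considering, and in a large graph this list has to be computed. Related problems include inference in graphs that are already clustered \citep{anand2023} and the heuristic summarization of causal graphs \citep{zeng2025}.

We study the cost of computing such a list when the graph is given. \citet{thk2023} introduced transit clusters and listed them with polynomial delay, although there can be exponentially many. \citet{nykanen2026} gave sufficient conditions for preserving identifiability within the wider class of \emph{coherent} clusters, in which every parent reaches every child through the cluster. A closely related property, called soundness, was studied earlier for workflow graphs by \citet{sun2009}. The work closest to ours is that of \citet{tabell2026}. They defined \emph{conduits}, a class of coherent clusters of polynomial size, and found them to be common in benchmark graphs. Their main theorem (Theorem~8) states that the algorithm \Find{} lists all conduits in $O(n^5m)$ time. To our knowledge, no better bound has appeared.

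That bound comes from testing $O(n^4)$ candidate sets separately, at a cost of $O(nm)$ each. It also treats each bidirected edge as a vertex, so with $\nu$ observed variables and dense confounding it reads $O(\nu^{12})$. How much of this cost is necessary was left open. \citet[Proposition~16]{tabell2026} showed that their main loop can produce $\Omega(n^4)$ non-empty candidates, counted with repetition. However, their example has a directed path through all vertices. Every candidate is a segment of this path, and so the example has only $O(n^2)$ conduits.

We determine the worst-case complexity of the problem. The candidates fall into $\nu\times\nu$ grids, and we express coherence as an equality between counts that can be tabulated over a whole grid at the cost of one of the earlier tests. This gives an algorithm with running time $O(\nu^2nm)$ plus the size of the output (Theorem~\ref{thm_main}). We then construct graphs with $\Omega(\nu^3n)$ distinct conduits of total size $\Omega(\nu^4n)$, which matches the worst case of the algorithm (Theorem~\ref{thm_tight}). In terms of $n$ alone, listing all conduits has complexity $\Theta(n^5)$, whereas the earlier bound ranges from $O(n^6)$ for sparse graphs to $O(n^7)$ for dense ones.

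\section{Notation and Definitions}\label{sec_notation}

We write $[j]=\{1,\ldots,j\}$ and use bold letters for vertex sets. For a set $\bA$ in a directed acyclic graph (DAG), $\An(\bA)$ and $\De(\bA)$ are its ancestors and descendants, including $\bA$. The sets $\Pa(\bA)$ and $\Ch(\bA)$ consist of the vertices outside $\bA$ that are parents and children, respectively, of a member of $\bA$.

A \emph{causal graph} is a DAG $\cG=(\bV\cup\bU,\bE)$ with observed vertices $\bV$ and unobserved vertices $\bU$. Each unobserved vertex has no parents and exactly two children, and it represents a bidirected edge between them. Thus every vertex that has a parent is observed. For $\bT\subseteq\bV$, let $\bT^+=\bT\cup\{U\in\bU:\Ch(U)\subseteq\bT\}$. We put
\[
\nu=|\bV|,\qquad n=|\bV\cup\bU|,\qquad m=|\bE|.
\]
Running times refer to a random access machine with words of $O(\log n)$ bits. A set is output as a list of its vertices. We first recall two notions of \citet{nykanen2026}.

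\begin{defin}[Coherence and plainness]
A set $\bT\subseteq\bV$ is \emph{coherent} if every $P\in\Pa(\bT^+)$ is joined to every $C\in\Ch(\bT)$ by a path $P\to T_1\to\cdots\to T_j\to C$ with $j\geq1$ and $T_1,\ldots,T_j\in\bT$. A coherent set is \emph{plain} if $\Pa(\bT^+)\subseteq\bV$.
\end{defin}

The next two definitions are due to \citet{tabell2026}.

\begin{defin}[Iterative siblings]
For $Z,W\in\bV\cup\bU$, let $\bZ_1=\{Z\}$, $\bW_1=\{W\}$ and
\[
\bZ_{k+1}=\bZ_k\cup\Ch(\Pa(\bZ_k)),\qquad \bW_{\ell+1}=\bW_\ell\cup\Pa(\Ch(\bW_\ell)).
\]
The iterative parental siblings of $Z$ are the sets $\IPS^k(Z)=\bZ_k$, and the iterative filial siblings of $W$ are the sets $\IFS^\ell(W)=\bW_\ell$.
\end{defin}

Reversing all edges exchanges the two notions. As observed in the proof of Lemma~14 of \citet{tabell2026}, the set $\bW_{\ell+1}$ contains $\bW_\ell$ and is disjoint from $\Ch(\bW_\ell)$, so that
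\begin{equation}\label{eq_monotone}
\Ch(\bW_\ell)\subseteq\Ch(\bW_{\ell+1}).
\end{equation}

\begin{defin}[Conduit]\label{def_conduit}
A \emph{candidate} is a non-empty set of one of the forms
\[
\De(\bZ)\cap\An(\bW)\cap\bV,\qquad \An(\bW)\cap\bV,\qquad \De(\bZ)\cap\bV,
\]
where $\bZ=\IPS^k(Z)$ and $\bW=\IFS^\ell(W)$ for some $Z,W\in\bV\cup\bU$ and $k,\ell\geq1$. A \emph{conduit} is a coherent candidate. It is \emph{restricted} to $\bR\subseteq\bV$ if it is a subset of $\bR$.
\end{defin}

\section{Detecting Conduits}\label{sec_alg}

Our algorithm has three ingredients.
\begin{enumerate}
\item \emph{Grids:} The candidates are arranged in grids on which they grow in both directions.
\item \emph{Counting:} Coherence is decided by three counts, each of which is tabulated for a whole grid at once.
\item \emph{Names:} Repeated candidates are recognized without writing down their vertices.
\end{enumerate}

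\subsection{Grids of Candidates}\label{sec_grids}

For a fixed $Z$, the sets $\De(\IPS^k(Z))\cap\bV$ increase with $k$, so at most $\nu$ of them are distinct and non-empty. Number these from $1$ in increasing order. The \emph{rank} $\delta_Z(V)$ of $V\in\bV$ is the number of the first set containing $V$, or $\nu+1$ if there is none. Define $\alpha_W(V)$ in the same way from the sets $\An(\IFS^\ell(W))\cap\bV$. For an additional symbol $\ast$, let $\delta_\ast(V)=\alpha_\ast(V)=1$ for all $V$. For $k,\ell\in[\nu]$, put
\[
\bD_{Z,k}=\{V\in\bV:\delta_Z(V)\leq k\},\qquad \bA_{W,\ell}=\{V\in\bV:\alpha_W(V)\leq\ell\}.
\]
Each $\bD_{Z,k}$ contains all its descendants, and each $\bA_{W,\ell}$ contains all its observed ancestors.

If $Z\in\bU$ has children $V_1$ and $V_2$, then $\IPS^k(Z)=\{Z\}$ for all $k$, and hence
\begin{equation}\label{eq_latent}
\bD_{Z,k}=\De(V_1)\cup\De(V_2)\qquad\text{for all }k\in[\nu].
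\end{equation}
Let $\bU_0\subseteq\bU$ contain one vertex for each pair of children that occurs, so that $|\bU_0|\leq\min\{m,\nu^2\}$. Let $\cZ=\bV\cup\bU_0\cup\{\ast\}$ and $\cW=\bV\cup\bU\cup\{\ast\}$. By Definition~\ref{def_conduit}, the candidates are exactly the non-empty sets
\begin{equation}\label{eq_grid}
\bT_{k,\ell}=\bD_{Z,k}\cap\bA_{W,\ell},\qquad (Z,W)\in(\cZ\times\cW)\setminus\{(\ast,\ast)\},\quad k,\ell\in[\nu].
\end{equation}
We call $(\bT_{k,\ell})_{k,\ell\in[\nu]}$ the \emph{grid} of $(Z,W)$.

We describe functions on a grid by quadrants. For $a=(a_1,a_2)\in[\nu+1]^2$, the \emph{quadrant} $Q_a\colon[\nu]^2\to\{0,1\}$ equals $1$ at $(k,\ell)$ if and only if $k\geq a_1$ and $\ell\geq a_2$. By convention, a maximum of no quadrants is $0$, and a minimum of no ranks is $\nu+1$. The following facts are elementary; part (iii) is the summed-area table of \citet{crow1984}.

\begin{lem}[Sums of quadrants]\label{lem_quadrants}
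\leavevmode
\begin{enumerate}
\item[(i)] $Q_aQ_b=Q_{a\vee b}$, where $a\vee b$ is the coordinatewise maximum.
\item[(ii)] Given $j$ points sorted by their second coordinates, the maximum of their quadrants can be written as a signed sum of $2j$ quadrants in $O(j+1)$ time.
\item[(iii)] A signed sum of $j$ quadrants can be evaluated at all points of $[\nu]^2$ in $O(j+\nu^2)$ time.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is immediate. For (ii), let the points be $(k_i,\ell_i)$ with $\ell_1\leq\cdots\leq\ell_j$. Put $\kappa_0=\nu+1$ and $\kappa_i=\min\{\kappa_{i-1},k_i\}$. Then
\[
\max_{i\in[j]}Q_{(k_i,\ell_i)}=\sum_{i=1}^j\bigl(Q_{(\kappa_i,\ell_i)}-Q_{(\kappa_{i-1},\ell_i)}\bigr).
\]
Indeed, fix $(k,\ell)$ and let $h$ be the number of indices with $\ell_i\leq\ell$. The first $h$ summands telescope and the others vanish. Both sides thus equal $1$ if $k\geq\kappa_h$ and $0$ otherwise. For (iii), add the sign of each term $\pm Q_a$ to position $a$ of a $\nu\times\nu$ array of zeros, ignoring the points with a coordinate $\nu+1$. Then take prefix sums along the rows, and afterwards along the columns.
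\end{proof}

\subsection{Coherence by Counting}\label{sec_counting}

A cluster can have many more than $\nu$ unobserved parents. We represent all parents by $2\nu$ objects that do not depend on the cluster.

\begin{defin}[Entry]
Each $V\in\bV$ has two \emph{entries} $e$, each with a head set $\bH_e\subseteq\bV$ and a base set $\bB_e\subseteq\bV$.
\begin{itemize}
\item For the \emph{directed} entry, $\bH_e=\Ch(V)$ and $\bB_e=\{V\}$.
\item For the \emph{bidirected} entry, $\bH_e=\{V\}$ and $\bB_e$ consists of the other children of the unobserved parents of $V$.
\end{itemize}
Given $\bT\subseteq\bV$, an entry $e$ is \emph{open} if $\bH_e\cap\bT\neq\emptyset$ and $\bB_e\not\subseteq\bT$. It is \emph{linked} to $C\in\bV$ if there is a path $T_1\to\cdots\to T_j\to C$ with $j\geq1$, $T_1\in\bH_e$ and $T_1,\ldots,T_j\in\bT$.
\end{defin}

Let $p(\bT)$ be the number of open entries and let $c(\bT)=|\Ch(\bT)|$. Let $r(\bT)$ be the number of pairs $(e,C)$ such that $\bB_e\not\subseteq\bT$, $C\in\bV\setminus\bT$, and $e$ is linked to $C$.

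\begin{lem}[Counting criterion]\label{lem_count}
A set $\bT\subseteq\bV$ is coherent if and only if $r(\bT)=p(\bT)\,c(\bT)$. A coherent set is plain if and only if no bidirected entry is open.
\end{lem}

\begin{proof}
Every pair counted by $r(\bT)$ consists of an open entry and a member of $\Ch(\bT)$. The equality therefore says that every open entry is linked to every member of $\Ch(\bT)$.

An observed vertex lies in $\Pa(\bT^+)$ if and only if its directed entry is open; assign this entry to it. An unobserved vertex lies in $\Pa(\bT^+)$ if and only if exactly one of its children lies in $\bT$; assign to it the bidirected entry of that child, which is then open. This assignment maps $\Pa(\bT^+)$ onto the set of open entries. If $e$ is assigned to $P$, then $\Ch(P)\cap\bT=\bH_e\cap\bT$. Hence $P$ reaches $C$ through $\bT$ if and only if $e$ is linked to $C$. Both claims follow.
\end{proof}

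For example, take the edges $P_1\to T_1\to C_1$, $P_2\to T_2\to C_2$ and $T_1\to T_2$. The set $\{T_1,T_2\}$ has $p=c=2$ and $r=3$, and so it is not coherent.

For a candidate, the two sets in \eqref{eq_grid} constrain only the two ends of a linking path.

\begin{lem}[Paths through a candidate]\label{lem_paths}
Let $\bT=\bD_{Z,k}\cap\bA_{W,\ell}$. An entry $e$ is linked to $C$ if and only if some observed parent of $C$ belongs to both $\De(\bH_e\cap\bD_{Z,k})$ and $\bA_{W,\ell}$.
\end{lem}

\begin{proof}
The vertex $T_j$ of a linking path is such a parent. Conversely, let $Y$ be such a parent, and take a directed path, possibly of length zero, from some $X\in\bH_e\cap\bD_{Z,k}$ to $Y$. Its vertices are descendants of $X$, so they are observed and lie in $\bD_{Z,k}$. They are also ancestors of $Y$, so they lie in $\bA_{W,\ell}$. Appending the edge $Y\to C$ gives a linking path.
\end{proof}

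Now fix $(Z,W)$. Give each $V\in\bV$ the position $x(V)=(\delta_Z(V),\alpha_W(V))$. For $\bB\subseteq\bV$, let $x(\bB)$ be the coordinatewise maximum of the positions of its members, with $x(\emptyset)=(1,1)$. Then $\bB\subseteq\bT_{k,\ell}$ if and only if $Q_{x(\bB)}(k,\ell)=1$. For an entry $e$ and $Y\in\bV$, put
\[
f_e(Y)=\min\{\delta_Z(X):X\in\bH_e\cap\An(Y)\},
\]
so that $Y\in\De(\bH_e\cap\bD_{Z,k})$ if and only if $f_e(Y)\leq k$. Let $\chi_{e,C}(k,\ell)$ indicate whether $e$ is linked to $C$ for the set $\bT_{k,\ell}$. Lemma~\ref{lem_paths} gives
\begin{equation}\label{eq_chi}
\chi_{e,C}=\max_{Y\in\Pa(C)\cap\bV}Q_{(f_e(Y),\,\alpha_W(Y))}.
\end{equation}
As functions of $(k,\ell)$, the quantities that we need for $\bT=\bT_{k,\ell}$ are therefore
\begin{align}
|\bT|&=\sum_{V\in\bV}Q_{x(V)},\qquad\qquad |\bT\setminus\bR|=\sum_{V\in\bV\setminus\bR}Q_{x(V)},\label{eq_size}\\
p(\bT)&=\sum_{e}\bigl(1-Q_{x(\bB_e)}\bigr)\max_{X\in\bH_e}Q_{x(X)},\label{eq_p}\\
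c(\bT)&=\sum_{C\in\bV}\bigl(1-Q_{x(C)}\bigr)\max_{Y\in\Pa(C)\cap\bV}Q_{x(Y)},\label{eq_c}\\
r(\bT)&=\sum_{e}\sum_{C\in\bV}\bigl(1-Q_{x(\bB_e)}\bigr)\bigl(1-Q_{x(C)}\bigr)\chi_{e,C}.\label{eq_r}
\end{align}
By Lemma~\ref{lem_quadrants}, each of these is a signed sum of $O(\nu(\nu+m))$ quadrants.

\subsection{Algorithm}\label{sec_algorithm}

One conduit may occur at many positions of many grids, and we cannot afford to construct every occurrence. We instead use integers $\name(Z,k,W,\ell)$ that are equal exactly when the corresponding sets \eqref{eq_grid} are equal. They are computed in Lemma~\ref{lem_names} of Appendix~\ref{app_main}. Algorithm~\ref{alg_sweep} gives the full procedure, which we call \Sweep{}.

\begin{algorithm}[t]
\caption{Listing the conduits of a causal graph $\cG$ that are contained in $\bR\subseteq\bV$ and have at least $\lambda\geq1$ vertices.}\label{alg_sweep}
\begin{algorithmic}[1]
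\Function{SweepConduits}{$\cG$, $\bR$, $\lambda$}
\State delete each isolated vertex $V$, and output $\{V\}$ if $V\in\bR$ and $\lambda=1$\label{line_isolated}
\State compute the entries and all ranks $\delta_Z$ and $\alpha_W$\label{line_ranks}
\State compute the names, and leave all of them unmarked\label{line_names}
\ForAll{$W\in\cW$}
  \ForAll{$Z\in\cZ$ with $(Z,W)\neq(\ast,\ast)$}
    \State tabulate \eqref{eq_size}--\eqref{eq_r} on the grid of $(Z,W)$\label{line_tables}
    \ForAll{$(k,\ell)\in[\nu]^2$}
      \If{$|\bT_{k,\ell}|\geq\lambda$, $|\bT_{k,\ell}\setminus\bR|=0$ and $r(\bT_{k,\ell})=p(\bT_{k,\ell})\,c(\bT_{k,\ell})$}\label{line_test}
        \If{$\name(Z,k,W,\ell)$ is unmarked}\label{line_new}
          \State mark this name and output $\bT_{k,\ell}$\label{line_output}
        \EndIf
      \EndIf
    \EndFor
  \EndFor
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

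Lines~\ref{line_isolated}--\ref{line_names} are preprocessing. Line~\ref{line_tables} fills five tables for the current grid, after which the tests on lines~\ref{line_test} and~\ref{line_new} take constant time per position. The vertices of a candidate are collected only on line~\ref{line_output}, when it is known to be a new conduit.

\begin{thm}\label{thm_main}
\mainstatement
\end{thm}

The term $S$ is needed only for writing out the vertices. Moreover, the tables detect plainness. This is useful because merging a plain cluster preserves both identifiability and nonidentifiability of every causal effect that does not involve its variables \citep[Theorem~19]{nykanen2026}.

\begin{coro}\label{cor_compact}
In $O(\nu^2nm)$ time one can count the conduits of Theorem~\ref{thm_main}, find a largest one if any exist, and produce exactly one quadruple $(Z,k,W,\ell)$ as in \eqref{eq_grid} for each of them. This statement and Theorem~\ref{thm_main} remain valid, with one additional test on line~\ref{line_test}, when only the plain conduits are requested.
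\end{coro}

Both results are proved in Appendix~\ref{app_main}.

\section{Worst-Case Performance}\label{sec_worst}

Table~\ref{tab_bounds} compares our bounds with the earlier one. In this section we examine how far they could be lowered.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
& \Find{} & \multicolumn{2}{c}{\Sweep{}}\\
\textbf{Graphs} & & Quadruples & Vertex lists\\
\midrule
All & $O(n^5m)$ & $O(\nu^2nm)$ & $O(\nu^2nm+S)$\\
$m=\Theta(n)$ & $O(n^6)$ & $O(n^4)$ & $O(n^5)$\\
$m=\Theta(n^2)$ & $O(n^7)$ & $O(n^5)$ & $O(n^5)$\\
$|\bU|=\Theta(\nu^2)$ & $O(\nu^{12})$ & $O(\nu^6)$ & $O(\nu^6)$\\
\bottomrule
\end{tabular}
\caption{The running time bound proved by \citet{tabell2026}, and the bounds of Corollary~\ref{cor_compact} and Theorem~\ref{thm_main}.}\label{tab_bounds}
\end{table}

\subsection{Optimality of \Sweep{}}

If no two bidirected edges join the same pair of vertices, then $\nu\leq n\leq\nu^2$. The next theorem covers this whole range. Its proof is in Appendix~\ref{app_number}.

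\begin{thm}\label{thm_tight}
Let $23\leq\nu\leq n\leq\nu^2$, and consider the causal graphs with at most $\nu$ observed vertices and at most $n$ vertices in total.
\begin{enumerate}
\item[(i)] The maximum number of conduits is $\Theta(\nu^3n)$, and the maximum sum of their sizes is $\Theta(\nu^4n)$. Both orders are attained by a graph with $O(n)$ edges, which has no unobserved vertices when $n=\nu$.
\item[(ii)] \Sweep{} takes $O(\nu^4n)$ time on all these graphs. Every algorithm that lists all conduits takes $\Omega(\nu^4n)$ time on one of them.
\end{enumerate}
\end{thm}

Taking $\nu=n$, we see that a graph with $O(n)$ edges can have $\Omega(n^4)$ conduits. The $O(n^4)$ bound for producing quadruples in sparse graphs is therefore optimal as well.

\subsection{Graphs with Few Conduits}

Theorem~\ref{thm_tight} leaves room for faster algorithms when the output is small. We do not prove that the term $\nu^2nm$ is necessary in that case. We show that reducing it by a polynomial factor, at any edge density and any level of confounding, would give an exponential saving for the satisfiability of arbitrary formulas in conjunctive normal form (CNF).

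\begin{prop}\label{prop_reduction}
Fix rationals $1\leq\beta\leq\gamma\leq2$ and $0<\varepsilon\leq1$. Suppose that restricted conduits can be listed in $O(N^{2+\beta+\gamma-\varepsilon}+N^{2-\varepsilon}S)$ time whenever $\nu\leq N$, $n\leq N^\beta$ and $m\leq N^\gamma$. Then the satisfiability of a CNF formula with $v$ variables and $d$ clauses of arbitrary lengths can be decided in $2^{(1-\varepsilon/6)v}(v+d)^{O(1)}$ time.
\end{prop}

The proof is in Appendix~\ref{app_reduction}. It matters that neither the number nor the length of the clauses is restricted. For every fixed clause length, algorithms with running time $2^{o(v)}$ have recently been announced, refuting the Strong Exponential Time Hypothesis (\citealp{openai2026}; see \citealp{chukhin2026}, for an account). We therefore state Proposition~\ref{prop_reduction} only as a reduction. No other result in this paper depends on it.

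\section{Conclusion}

We reduced the cost of detecting all conduits from $O(n^5m)$ to $O(\nu^2nm)$ plus the size of the output. We also found the order of the maximum number and total size of conduits, and these results together fix the worst-case complexity of listing them at $\Theta(\nu^4n)$ for $\nu\leq n\leq\nu^2$.

Our results are theoretical, and we have not benchmarked an implementation. The table of names is the largest data structure, and reducing its size would be useful in practice. It also remains open whether the other two invariance conditions of \citet{nykanen2026}, c-coherence and c-isolation, can be tested for all conduits within the same time bound.

\appendix

\section{Number of Conduits}\label{app_number}

We construct a graph in which the iterative filial siblings retain a record of their starting vertex while they continue to grow. Width $b=1$ suffices for this appendix; the general case is used in Appendix~\ref{app_reduction}.

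\begin{defin}[Selector]
Let $I$ and $I'$ be disjoint non-empty index sets, let $K,b\geq1$, and let $w_i\subseteq[b]$ for each $i\in I\cup I'$. A \emph{selector} of length $K$ and width $b$ is the DAG with the following vertices and edges:
\begin{align*}
&L_i\leftarrow U_{i,i'}\to L_{i'} &&(i\in I,\ i'\in I'),\\
&G\to M_i\to L_i,\quad G\to L_i &&(i\in I\cup I'),\\
&M_i\to Y_{0,j} &&(i\in I\cup I',\ j\in[b]\setminus w_i),\\
&G\to F_0\leftarrow Y_{0,j} &&(j\in[b]),\\
&Y_{t-1,j}\to F_{t,j}\leftarrow Y_{t,j} &&(t\in[K],\ j\in[b]),
\end{align*}
together with any number of further vertices called \emph{taps}. A tap has a level $t\in[K]$ and a non-empty label, which is a subset of $[b]$. Its children are the vertices $F_{t,j}$ with $j$ in its label. When a selector is an induced subgraph of a larger DAG, we require every edge between it and the rest of the graph to point into $G$ or into a tap.
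\end{defin}

We assign level $t$ and label $\{j\}$ to $Y_{t,j}$, and refer to these vertices and the taps as \emph{track vertices}. Note that $F_0$ and the vertices $L_i$ and $F_{t,j}$ have no children.

\begin{lem}[Siblings in a selector]\label{lem_selector}
Let $(i,i')\in I\times I'$, $w=w_i\cap w_{i'}$ and $0\leq t\leq K$. The set $\IFS^{t+3}(U_{i,i'})$ consists of $G$, $M_i$, $M_{i'}$, all vertices $U_{h,h'}$, and some track vertices of level at most $t$. A track vertex of level $t$ belongs to it if and only if its label meets $w$.
\end{lem}

\begin{proof}
Write $\bW_\ell=\IFS^\ell(U_{i,i'})$ and $\bC_\ell=\Ch(\bW_\ell)$. We have $\bC_1=\{L_i,L_{i'}\}$, so $\bW_2$ consists of $G$, $M_i$, $M_{i'}$ and the vertices $U_{h,h'}$ with $h=i$ or $h'=i'$. Consequently,
\[
\bC_2=\{F_0\}\cup\{L_h:h\in I\cup I'\}\cup\{M_h:h\neq i,i'\}\cup\{Y_{0,j}:j\notin w\}.
\]
The parents of $\bC_2$ outside $\bC_2$ are $G$, $M_i$, $M_{i'}$, all $U_{h,h'}$, and the $Y_{0,j}$ with $j\in w$. These vertices form $\bW_3$, which proves the case $t=0$.

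Assume the claim for some $t<K$. By \eqref{eq_monotone}, $\bC_{t+3}$ contains $\bC_2$. Its other members are vertices $F_{t',j}$ with $1\leq t'\leq t+1$. Moreover, $F_{t+1,j}\in\bC_{t+3}$ if and only if $Y_{t,j}\in\bW_{t+3}$, that is, if and only if $j\in w$. All parents of members of $\bC_2$ lie in $\bC_2\cup\bW_3$, so they contribute nothing new to $\bW_{t+4}$. The parents of $F_{t',j}$ are $Y_{t'-1,j}$ and the track vertices of level $t'$ whose labels contain $j$. Hence all new vertices are track vertices of level at most $t+1$. No track vertex of level $t+1$ lies in $\bC_{t+3}$, so such a vertex is added exactly when its label meets $w$.
\end{proof}

A \emph{reversed selector} is obtained by reversing all edges, including those that attach it to the rest of the graph. We mark its vertices with bars and always regard them as observed. Lemma~\ref{lem_selector} holds for it with $\IPS$ in place of $\IFS$.

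\begin{proof}[Proof of Theorem~\ref{thm_tight}]
\emph{Upper bounds.} There are at most $(\nu+1)\nu+|\bU_0|=O(\nu^2)$ distinct sets $\bD_{Z,k}$, by \eqref{eq_latent}, and at most $(n+1)\nu$ sets $\bA_{W,\ell}$. Thus there are $O(\nu^3n)$ conduits, of total size $O(\nu^4n)$. Since $m\leq\nu^2+2n\leq3\nu^2$, the running time in Theorem~\ref{thm_main} is $O(\nu^4n)$. A graph without edges is handled entirely by line~\ref{line_isolated}.

\smallskip
\emph{Construction.} Put $q=\lfloor\nu/23\rfloor$ and $q'=\min\{q,\lfloor n/\nu\rfloor\}$. Then $q\geq\nu/46$ and $q'\geq n/(46\nu)$. Take a selector $\cS$ with $|I|=q$ and $|I'|=q'$, and a reversed selector $\bar\cS$ whose index sets have sizes $q$ and $1$. Both have length $q$, width $1$, all sets $w_i$ equal to $\{1\}$, and one tap on each level $t\in[q]$. Denote these taps by $O_t$ and $\bar O_t$. Add a vertex $H$ and the edges
\[
\bar G\to H\to G,\qquad \bar O_t\to H\to O_t\quad(t\in[q]).
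\]
Let the vertices $U_{i,i'}$ of $\cS$ be unobserved and all other vertices observed. The result is a causal graph.

Apart from its $U$-vertices, each selector has at most $5q+2q'+3\leq10q$ vertices. Hence there are at most $20q+q+1\leq22q\leq\nu$ observed vertices, and at most $22q+qq'\leq23qq'\leq n$ vertices in total. The number of edges is $O(qq')=O(n)$. If $n=\nu$, we declare all vertices observed, which does not affect the argument below.

\smallskip
\emph{Candidates.} Choose vertices $\bar U_{h,h'}$ and $U_{i,i'}$, and levels $s,t\in[q]$. Let $\bZ=\IPS^{s+3}(\bar U_{h,h'})$ and $\bW=\IFS^{t+3}(U_{i,i'})$. By Lemma~\ref{lem_selector}, $\bZ$ lies in $\bar\cS$ and $\bW$ lies in $\cS$, so every directed path from $\bZ$ to $\bW$ passes through $H$.

The descendants of $H$ in $\cS$ are $G$, the $M$-vertices, the taps, and the childless $L$- and $F$-vertices. By Lemma~\ref{lem_selector} and the fact that sibling sets increase, those in $\bW$ form the set
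\[
\bT_{\mathrm{out}}=\{G,M_i,M_{i'},O_1,\ldots,O_t\}.
\]
The remaining ones have only $L$- and $F$-vertices as proper descendants, so they are not ancestors of $\bW$. The same argument in $\bar\cS$ gives $\bT_{\mathrm{in}}=\{\bar G,\bar M_h,\bar M_{h'},\bar O_1,\ldots,\bar O_s\}$. Therefore
\[
\bT=\De(\bZ)\cap\An(\bW)\cap\bV=\bT_{\mathrm{in}}\cup\{H\}\cup\bT_{\mathrm{out}}.
\]

\smallskip
\emph{Coherence.} All parents of members of $\bT_{\mathrm{out}}$ lie in $\bT$. Thus every outside parent of $\bT$ has a child in $\bT_{\mathrm{in}}\cup\{H\}$, and this child reaches $H$ within $\bT$. Symmetrically, $H$ reaches every outside child of $\bT$ through $\bT$. So $\bT$ is a conduit.

\smallskip
\emph{Counting.} The set $\bT$ determines $(h,s,i,i',t)$. We have therefore found $q^4q'=\Omega(\nu^3n)$ distinct conduits. As $|\bT|\geq t$, their total size is at least $q^3q'(1+\cdots+q)=\Omega(\nu^4n)$. Every listing algorithm must write this many vertices.
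\end{proof}

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

In the following three lemmas, $\cG$ has no isolated vertices, so that $\nu\leq n\leq2m$. The head and base sets of all entries then have total size $O(m)$. These sets and $\bU_0$ can be built in $O(\nu^2+m)$ time.

\begin{lem}[Ranks]\label{lem_ranks}
All ranks can be computed in $O(\nu nm)$ time.
\end{lem}

\begin{proof}
A sequence of sibling sets is constant from the first step that adds no vertex. The parental sequence adds only observed vertices, so it grows at most $\nu$ times. For the filial sequence, \eqref{eq_monotone} shows that the sets $\Ch(\bW_\ell)\subseteq\bV$ increase. Thus $\Ch(\bW_\ell)=\Ch(\bW_{\ell+1})$ for some $\ell\leq\nu+1$, and then $\bW_{\ell+2}=\bW_{\ell+1}$. Each of the $2n$ sequences therefore needs $O(\nu)$ steps. One step, including a graph search for the descendants or ancestors, takes $O(m)$ time.
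\end{proof}

\begin{lem}[Tables]\label{lem_tables}
For a fixed $W\in\cW$, the functions \eqref{eq_size}--\eqref{eq_r} can be tabulated successively for all $Z\in\cZ$ in $O(\nu^2m)$ total time, with $O(\nu^3)$ words of working memory.
\end{lem}

\begin{proof}
First sort all lists $\bH_e$ and $\Pa(C)\cap\bV$ by $\alpha_W$. One bucket sort does this in $O(m)$ time, and Lemma~\ref{lem_quadrants}(ii) then applies to every maximum in \eqref{eq_chi}, \eqref{eq_p} and \eqref{eq_c}.

For any $Z$, the points $x(V)$ and $x(\bB_e)$ are found in $O(m)$ time. By Lemma~\ref{lem_quadrants}, the functions \eqref{eq_size}--\eqref{eq_c} expand into $O(m)$ signed quadrants and are tabulated in $O(m+\nu^2)$ time. For \eqref{eq_r} we distinguish two cases.

\smallskip
\emph{Case $Z\in\bV\cup\{\ast\}$.} The value $f_e(Y)$ is the minimum of the values of $f_e$ at the observed parents of $Y$ and, if $Y\in\bH_e$, of $\delta_Z(Y)$. One pass in topological order thus computes $f_e$ in $O(m)$ time. By \eqref{eq_chi} and Lemma~\ref{lem_quadrants}, the summand $(e,C)$ of \eqref{eq_r} expands into at most $8|\Pa(C)\cap\bV|$ signed quadrants. There are $2\nu$ entries, so the grid takes $O(\nu m)$ time. All $\nu+1$ grids of this case take $O(\nu^2m)$ time.

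\smallskip
\emph{Case $Z\in\bU_0$.} These grids share one precomputation. For all $V,C\in\bV$ and all entries $e$, let
\[
\tau_V(e,C)=\min\bigl\{\alpha_W(Y):Y\in\Pa(C)\cap\De\bigl(\bH_e\cap\De(V)\bigr)\bigr\}.
\]
For fixed $(V,e)$, two graph searches and a scan of the edges give these values for all $C$. The whole array takes $O(\nu^2m)$ time and $O(\nu^3)$ memory.

Let $Z$ have children $V_1$ and $V_2$. By \eqref{eq_latent},
\[
\De(\bH_e\cap\bD_{Z,k})=\De\bigl(\bH_e\cap\De(V_1)\bigr)\cup\De\bigl(\bH_e\cap\De(V_2)\bigr)
\]
for every $k$. Lemma~\ref{lem_paths} now shows that $\chi_{e,C}$ is the single quadrant
\[
\chi_{e,C}=Q_{(1,\,\min\{\tau_{V_1}(e,C),\,\tau_{V_2}(e,C)\})}.
\]
Hence \eqref{eq_r} expands into $O(\nu^2)$ signed quadrants, and the grid takes $O(m+\nu^2)$ time. Since $|\bU_0|\leq\min\{m,\nu^2\}$, we have $|\bU_0|(m+\nu^2)\leq2\nu^2m$, as required.
\end{proof}

The next proof uses the recursive naming technique of \citet{kmr1972}, which \citet{amir2003} applied to sets. Here the nesting of the sets $\bD_{Z,k}$ and $\bA_{W,\ell}$ keeps the lower levels of the recursion small, so no logarithmic factor appears.

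\begin{lem}[Names]\label{lem_names}
After $O(\nu^2nm)$ time, using $O(\nu^3n)$ words of memory, one can evaluate in constant time a positive integer $\name(Z,k,W,\ell)=O(\nu^3n)$ with the following property. Two quadruples in $\cZ\times[\nu]\times\cW\times[\nu]$ have the same name if and only if they give the same set $\bD_{Z,k}\cap\bA_{W,\ell}$.
\end{lem}

\begin{proof}
Split $\bV$ recursively into halves, as evenly as possible, until only singletons remain. This gives a binary tree of subsets of depth at most $\lceil\log_2\nu\rceil$. The sets at depth $i$ are disjoint and have size at most $\lceil\nu/2^i\rceil$. Summing over all nodes $\bJ$, we get
\begin{equation}\label{eq_squares}
\sum_{\bJ}|\bJ|^2\leq\sum_{i=0}^{\lceil\log_2\nu\rceil}\nu\lceil\nu/2^i\rceil=O(\nu^2).
\end{equation}

The \emph{trace} of a set on $\bJ$ is its intersection with $\bJ$. Let $\cD_\bJ$ and $\cA_\bJ$ be the families of distinct traces of the sets $\bD_{Z,k}$ and $\bA_{W,\ell}$, respectively. An increasing sequence of sets has at most $|\bJ|+1$ traces, and each $Z\in\bU_0$ contributes only one. Hence
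\begin{equation}\label{eq_traces}
|\cD_\bJ|\leq(\nu+1)(|\bJ|+1)+|\bU_0|,\qquad |\cA_\bJ|\leq(n+1)(|\bJ|+1).
\end{equation}

We first number the traces, working from the leaves upwards. For each of the $O(n\nu)$ pairs $(Z,k)$ and $(W,\ell)$, we store the number of its trace on $\bJ$. At a leaf, the trace is read from the ranks. If $\bJ$ has halves $\bJ_1$ and $\bJ_2$, a trace on $\bJ$ is determined by the numbers of its traces on the halves. A radix sort of these pairs of numbers identifies the distinct traces on $\bJ$, and records their two restrictions. This takes $O(n\nu)$ time per node and $O(n\nu^2)$ time in total.

Next we build, for each node $\bJ$, a table indexed by $\cD_\bJ\times\cA_\bJ$. Its values lie between $1$ and $|\cD_\bJ||\cA_\bJ|$, and two pairs of traces receive the same value exactly when their intersections agree. A leaf has at most four pairs and is treated directly. At any other node, two intersections agree if and only if they agree on both halves. For each pair of traces, we therefore look up the two values of its restrictions, radix sort these pairs of values, and number the distinct ones consecutively. The tables of the halves are no larger than that of $\bJ$, so this takes $O(|\cD_\bJ||\cA_\bJ|)$ time. The table at the root, together with the trace numbers at the root, defines the names.

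By \eqref{eq_squares} and \eqref{eq_traces}, the time for all tables is of order
\[
\sum_{\bJ}\bigl(\nu|\bJ|+|\bU_0|\bigr)n|\bJ|\leq(\nu+|\bU_0|)\,n\sum_{\bJ}|\bJ|^2=O(\nu^2nm).
\]
Only the tables of two consecutive depths are needed at a time. Those of one depth have total size $O(\nu^3n+|\bU_0|\nu n)=O(\nu^3n)$.
\end{proof}

\begin{thmrep}
\mainstatement
\end{thmrep}

\begin{proof}
Let $V$ be an isolated vertex. Its sibling sets all equal $\{V\}$, and it is neither an ancestor nor a descendant of any other sibling set. Hence the conduits of $\cG$ are $\{V\}$ and the conduits of the graph without $V$. Line~\ref{line_isolated} is therefore correct. It takes $O(n+m)$ time and does not increase any parameter, so we may assume that there are no isolated vertices.

\smallskip
\emph{Soundness:} A set output on line~\ref{line_output} has passed line~\ref{line_test}. It is contained in $\bR$ and has at least $\lambda\geq1$ vertices. It is a candidate by \eqref{eq_grid}, and it is coherent by Lemma~\ref{lem_count}.

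\smallskip
\emph{Completeness:} Let $\bT\subseteq\bR$ be a conduit with $|\bT|\geq\lambda$. By \eqref{eq_grid}, it occurs in a grid that the algorithm visits. By Lemma~\ref{lem_count}, every occurrence passes line~\ref{line_test}. By Lemma~\ref{lem_names}, these occurrences share a name that no other set has. Thus $\bT$ is output at its first occurrence and at no other.

\smallskip
\emph{Complexity:} Lines~\ref{line_ranks} and~\ref{line_names} take $O(\nu^2nm)$ time by Lemmas~\ref{lem_ranks} and~\ref{lem_names}. Since $|\cW|=n+1$, Lemma~\ref{lem_tables} gives the same bound for all executions of line~\ref{line_tables}. Since $|\cZ|\leq n+1=O(m)$, there are $O(nm)$ grids, and lines~\ref{line_test} and~\ref{line_new} take $O(\nu^2)$ time on each.

To implement line~\ref{line_output}, sort $\bV$ by $\alpha_W$, and for each $k$ extract the sublist of vertices with $\delta_Z(V)\leq k$. This also takes $O(\nu^2)$ time per grid. The set $\bT_{k,\ell}$ is an initial segment of the $k$th sublist, so it can be written in $O(|\bT_{k,\ell}|)$ time. The total is $O(\nu^2nm+S)$.

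The graph and the ranks occupy $O(n\nu)$ words, the tables of Lemma~\ref{lem_tables} occupy $O(\nu^3)$, and the names and their marks occupy $O(\nu^3n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_compact}]
On line~\ref{line_output}, output the quadruple and the tabulated size instead of the vertices. An isolated vertex $V$ is represented by $(V,1,V,1)$. This removes the term $S$, and the count and a largest conduit are obtained along the way. To select the plain conduits, also tabulate the part of \eqref{eq_p} that comes from the bidirected entries, and require it to be zero on line~\ref{line_test}. This test is correct by Lemma~\ref{lem_count}.
\end{proof}

\section{Proof of Proposition~\ref{prop_reduction}}\label{app_reduction}

We follow \citet{williams2005} in representing a partial assignment by the clauses that it leaves unsatisfied, and \citet{rv2013} in encoding such sets by short paths. Selectors allow the choice of a candidate to play the role of four partial assignments.

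\begin{proof}[Proof of Proposition~\ref{prop_reduction}]
Put $\theta=v/(2+\beta+\gamma)$ and $\Lambda=2^\theta$. Partition the variables into six groups of sizes at most
\[
\lceil\theta\rceil,\quad\lceil\theta\rceil,\quad\lceil(\beta-1)\theta\rceil,\quad\lceil(\gamma-1)\theta\rceil,\quad\lceil\theta\rceil,\quad\lceil\theta\rceil.
\]
Let $\Sigma_1,\ldots,\Sigma_6$ be their sets of assignments, regarded as disjoint; an empty group has one assignment. Write $\Sigma_4=\{\rho_1,\ldots,\rho_K\}$. For a partial assignment $\sigma$, let $w_\sigma\subseteq[d]$ index the clauses in which $\sigma$ makes no literal true. Put $b=d+1$, and add the element $b$ to $w_\sigma$ whenever $\sigma\in\Sigma_1\cup\Sigma_2\cup\Sigma_3$. Six assignments, one from each group, satisfy the formula if and only if their sets $w_\sigma$ have empty intersection.

\smallskip
\emph{Construction.} Take a selector with index sets $\Sigma_2$ and $\Sigma_3$. Take also a reversed selector with index sets $\Sigma_1$ and $\{o\}$, where $w_o=[b]$. Both have length $K$ and width $b$. For each $s\in[K]$ and $h\in w_{\rho_s}\cup\{\mathrm{in},\mathrm{out}\}$, create a \emph{lane}
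\[
\bar O_{s,h}\to X_{s,h}\to O_{s,h}.
\]
Here $\bar O_{s,h}$ is a tap of level $s$ in the reversed selector, $X_{s,h}$ is a new vertex, and $O_{s,h}$ is a tap of level $K+1-s$ in the selector. Both taps have label $\{h\}$ if $h\in[d]$, and label $[b]$ otherwise. Add vertices $P_\sigma$ for $\sigma\in\Sigma_5$ and $C_\sigma$ for $\sigma\in\Sigma_6$. For every lane, add the edges
\[
P_\sigma\to X_{s,h}\ \text{ if }h\in w_\sigma\cup\{\mathrm{in}\},\qquad X_{s,h}\to C_\sigma\ \text{ if }h\in w_\sigma\cup\{\mathrm{out}\}.
\]
Only the vertices $U_{\sigma_2,\sigma_3}$ are unobserved. The vertices of the lanes with first index $s$ form \emph{block} $s$, and $\bR$ is the union of the blocks. No edge joins two different lanes.

Since $K\leq2\Lambda^{\gamma-1}$ and $\beta\leq\gamma\leq2$, this causal graph has
\[
\nu=O(\Lambda b),\qquad n=O(\Lambda^\beta b),\qquad m=O(\Lambda^\gamma b).
\]
The assumed algorithm therefore applies with some $N=O(\Lambda b)$.

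\smallskip
\emph{Candidates.} Fix $(\sigma_1,\sigma_2,\sigma_3)\in\Sigma_1\times\Sigma_2\times\Sigma_3$ and $s\in[K]$. Let
\[
\bZ=\IPS^{s+3}(\bar U_{\sigma_1,o}),\qquad\bW=\IFS^{K+4-s}(U_{\sigma_2,\sigma_3}).
\]
By Lemma~\ref{lem_selector}, $\bZ$ lies in the reversed selector and $\bW$ lies in the selector. A directed path from $\bZ$ to $\bW$ must thus contain a lane $(s',h)$. The parents of $\bar O_{s',h}$ have no parents and are not in $\bZ$. The children of $O_{s',h}$ have no children and are not in $\bW$. Hence the path is exactly this lane.

Lemma~\ref{lem_selector} now gives $s'\leq s$ and $K+1-s'\leq K+1-s$, so $s'=s$. It also shows that the lane $(s,h)$ runs from $\bZ$ to $\bW$ exactly when its label meets both $w_{\sigma_1}$ and $w_{\sigma_2}\cap w_{\sigma_3}$. Both sets contain $b$. The candidate $\bT=\De(\bZ)\cap\An(\bW)\cap\bV$ is therefore the union of the lanes $(s,h)$ with
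\begin{equation}\label{eq_lanes}
h\in\{\mathrm{in},\mathrm{out}\}\cup\bigl(w_{\sigma_1}\cap w_{\sigma_2}\cap w_{\sigma_3}\cap w_{\rho_s}\bigr).
\end{equation}

\smallskip
\emph{Coherence.} The outside parents of $\bT$ are all $\bar F_{s,j}$ with $j\in[b]$ and all $P_\sigma$. Its outside children are all $F_{K+1-s,j}$ with $j\in[b]$ and all $C_\sigma$. The lane $(s,\mathrm{out})$ joins each $\bar F_{s,j}$ to every child. The lane $(s,\mathrm{in})$ joins each $P_\sigma$ to each $F_{K+1-s,j}$. Finally, $P_{\sigma_5}$ reaches $C_{\sigma_6}$ through $\bT$ if and only if
\[
w_{\sigma_1}\cap w_{\sigma_2}\cap w_{\sigma_3}\cap w_{\rho_s}\cap w_{\sigma_5}\cap w_{\sigma_6}\neq\emptyset.
\]
So $\bT$ is a conduit if and only if $(\sigma_1,\sigma_2,\sigma_3,\rho_s)$ has no satisfying extension. The formula is satisfiable exactly when one of these $O(\Lambda^{\beta+\gamma})$ candidates is missing from the list of conduits restricted to $\bR$.

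\smallskip
\emph{Output size.} We claim that every coherent $\bT\subseteq\bR$ lies in a single block. Suppose that $\bT$ meets blocks $s\neq s'$. Choose a lane of block $s$ that meets $\bT$, and take its first vertex in $\bT$. This vertex has an observed parent $P\notin\bT$, namely its predecessor on the lane or some $\bar F_{s,j}$. All children of $P$ in $\bR$ lie in block $s$. Symmetrically, $\bT$ has an outside child $C$ whose parents in $\bR$ all lie in block $s'$. No edge joins two blocks, so $P$ does not reach $C$ through $\bT$. This proves the claim.

Write a restricted conduit as $\bD_{Z,k}\cap\bA_{W,\ell}$. Then $Z\notin\bU$, because no unobserved vertex has a descendant in $\bR$. The conduit is determined by its block and by the traces of the two sets on that block. A block has at most $3d+6$ vertices, so an increasing sequence has at most $3d+7$ traces on it. Hence
\[
S\leq(3d+6)\,K(\nu+1)(n+1)(3d+7)^2=O(\Lambda^{\beta+\gamma}b^5).
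\]

\smallskip
\emph{Running time.} Build the graph, run the assumed algorithm, sort its output, and look up the sets given by \eqref{eq_lanes}. This takes $\Lambda^{2+\beta+\gamma-\varepsilon}(v+d)^{O(1)}$ time. Since $\theta\geq v/6$, we have $\Lambda^{2+\beta+\gamma-\varepsilon}=2^{v-\varepsilon\theta}\leq2^{(1-\varepsilon/6)v}$.
\end{proof}

\end{document}
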